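# Frequency analysis with nodes in the unit disk is NP-hard to approximate

Claude

*Autonomous unpublished manuscript*

Let $h(k)=c_1z_1^k+\ldots+c_Mz_M^k$ be an exponential sum with nodes in an annulus $\mathrm e^{-\varphi}\le|z|\le1$, and let $N$ samples of $h$ be known up to errors of modulus at most $\varepsilon_1$. If the nodes are close, then they cannot be identified, but one can still ask for some exponential sum of the same kind which explains the data. We prove that this problem is intractable in the worst case. Let $a\in\mathbb N$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a sum of order at most $M+M^{1-1/a}$ with nodes in the closed unit disk and residuals at most $2^{N^a}\varepsilon_1$. This holds even if $N\ge M^a$, all true nodes lie on the unit circle, and $|c_j|\ge1$. The construction also shows that the degree of a minimal stable partial realization and the real Waring rank of a binary form are NP-hard to compute. The hard data have an exponentially large signal-to-noise ratio. In the other direction, the best least squares fit with coefficients bounded by $C$ can be matched up to an additive error $\varepsilon$ in time $\exp(\mathcal O(\log N\,\log^2(NC/\varepsilon)))$, times a polynomial in the input length.

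*Key words and phrases:* frequency analysis problem, exponential sum, ESPRIT algorithm, hardness of approximation, stable partial realization, real Waring rank.

*AMS Subject Classifications:* 41A30, 65Y20, 68Q17, 93B15, 94A12.

## 1 Introduction

Fix $\varphi\in[0,\infty]$ and put $\mathbb D:=\{z\in\mathbb C:\ \mathrm e^{-\varphi}\le|z|\le1\}$. This set is the unit circle for $\varphi=0$ and the closed unit disk for $\varphi=\infty$. An *exponential sum of order* $M$ is a sequence

$$h(k)=\sum_{j=1}^M c_j\,z_j^k\quad(k=0,1,\ldots)\tag{1.1}$$

with distinct *nodes* $z_j$ and coefficients $c_j\ne0$. In the *frequency analysis problem*, a sum with nodes in $\mathbb D$ has to be found from noisy samples

$$\tilde h_k=h(k)+e_k,\qquad|e_k|\le\varepsilon_1\quad(k=0,\ldots,N-1).\tag{1.2}$$

A standard tool is the ESPRIT algorithm [22]. Potts and Tasche [21] estimate its node errors for $N\gg2M$, provided that the noise is small compared with the least positive singular value of the exact Hankel matrix. Further estimates for subspace methods are known for separated nodes [1, 17] and for clusters [12, 16]. The best possible rates for clusters are given in [2]. All these results concern noise which is so small that the individual nodes can be identified.

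Without such a condition, one can only ask for an explanation of the data within the model. Given $M$, $\varepsilon_1$ and data of the form (1.2), we look for an exponential sum $g$ such that

$$g\text{ has order at most }M',\qquad\text{its nodes lie in }\mathbb D,\qquad|\tilde h_k-g(k)|\le\Gamma\,\varepsilon_1\quad(k=0,\ldots,N-1).\tag{1.3}$$

The true sum solves (1.3) with $M'=M$ and $\Gamma=1$. A method which always solves (1.3) with $M'=M$ and moderate $\Gamma$ would be backward stable, since its output could have been the true signal under slightly larger noise. The ESPRIT algorithm is formulated in [21] with output nodes in $\mathbb D$, but the eigenvalues of a perturbed matrix need not lie there. It is natural to hope that a suitable correction step gives (1.3).

The known efficient methods without separation conditions relax the model. For real frequencies and random sampling points, Chen, Kane, Price, and Song [8] construct an approximation whose number of terms is polynomial in $M$. The estimator of Ostrovskii [19] is nearly minimax, but it need not be an exponential sum of small order.

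On the side of lower bounds, NP-hardness is known for sparse approximation with an arbitrary dictionary [18], for general structured low-rank approximation (see [10]), for stabilization with bounded parameters [5], and for scalar $H_\infty$ approximation [23]. For Hankel low-rank approximation, where the nodes are unrestricted, the critical points are counted in [20], and polynomial-time solvability is listed as open in [14]. We know of no earlier hardness of approximation result for (1.3).

Our main result is that no efficient correction step exists, unless $\mathrm P=\mathrm{NP}$. For every fixed $a\in\mathbb N$, problem (1.3) is NP-hard with

$$M'=M+M^{1-1/a},\qquad\Gamma=2^{N^a},$$

even if $N\ge M^a$, the true nodes lie on the unit circle, and $|c_j|\ge1$. The same holds for real data and real exponential sums. For exact data with $N<2M$, we obtain that the least possible order is NP-hard to compute. This carries over to stable partial realizations (cf. [7]) and to the real Waring rank of binary forms (cf. [4, 6]).

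These are worst-case results. The hard instances have exponentially close nodes and exponentially small, deterministic noise. Some feature of this kind is necessary, unless all problems in NP can be solved in quasi-polynomial time. Indeed, we solve (1.3) with $M'=M$ and $\Gamma=\sqrt N+1$ in quasi-polynomial time if a quasi-polynomial bound for $\max|c_j|/\varepsilon_1$ is given.

The proof starts from the fact that a cubic $A(u-1)^3+A'(u+1)^3$ with $AA'\neq0$ has a zero in the open lower half-plane. A small cluster of three nodes can therefore be forced to choose between two positions. In Section 2 we make this quantitative. In Section 3 we couple many clusters so that their choices must solve a partition problem. The resulting moments are turned into noisy samples in Section 4 and into exact samples in Section 5. Section 6 contains the algorithm for bounded coefficients.

We use the following notation. For a polynomial $f$, the sum of the moduli of its coefficients is $\|f\|$, so that $\|f_1f_2\|\le\|f_1\|\,\|f_2\|$. A polynomial is called *admissible* if it has no zero in the open lower half-plane. An exponential sum is called *real* if all its values are real. Then its set of nodes is closed under conjugation. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of sequences refer to the indices $0,\ldots,N-1$, and $0^0:=1$. Running times are counted in bit operations. Input and output numbers belong to $\mathbb Q+\mathrm i\,\mathbb Q$ and are written in binary.

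## 2 A pencil of cubic polynomials

That a gap in the coefficients obstructs real zeros is classical, and it is used for real Waring ranks in [6]. We need a version for complex coefficients which is stable under perturbations.

**Lemma 2.1** *If $f$ is admissible, then for all $A,A'\in\mathbb C$*

$$\min\{|A|,|A'|\}\le3\max_{|u|\le9}\big|f(u)-A(u-1)^3-A'(u+1)^3\big|.$$

*Proof.* The substitution $f(u)\mapsto-\overline{f(-\bar u)}$ preserves admissibility and exchanges the roles of $A$ and $A'$. Hence we may assume $0<|A'|\le|A|$. Choose $v_0$ with $v_0^3=-A'/A$ and $\arg v_0\in[-\frac{5\pi}6,-\frac\pi6]$. With $u=\frac{1+v}{1-v}$ we have

$$F(u):=A(u-1)^3+A'(u+1)^3=A\,(u+1)^3\,(v^3-v_0^3).$$

The disk $|v-v_0|\le|v_0|/4$ lies in the open lower half-plane, and $\frac14\le|1-v|\le\frac94$ there. Its image is a disk in the open lower $u$-half-plane on which $|u|\le9$ and $|u+1|\ge\frac89$. It contains a zero of $F$, and on its boundary

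$$|F(u)|\ge\big(\tfrac89\big)^3\cdot\tfrac14\,\big(\sqrt3-\tfrac14\big)^2\,|A'|>\tfrac13\,|A'|.$$

If the assertion were false, then $f$ would have a zero in this disk by Rouché's theorem. ■

For $0<\delta\le\frac1{20}$ we put $\beta:=3-\delta^2$, $\gamma:=1-\delta^2$, and $\kappa:=\gamma(3\beta-\gamma)\in[7,8]$. On polynomials $f(u)=\sum_kf_ku^k$ we define the linear functional

$$\lambda(f):=3f_0-\gamma f_2+\beta\gamma f_4.$$

Then $|\lambda(f)|\le3\|f\|$, $\lambda(uf)=\gamma(\beta f_3-f_1)$, and $\lambda(u^2f)=\gamma(\beta f_2-f_0)$. The cubics

$$P_t(u):=u^3+\beta u-t\,(3u^2+\gamma)\quad(t\in\mathbb C)$$

satisfy

$$\lambda(P_t)=\lambda(uP_t)=0,\qquad\lambda(u^2P_t)=-\kappa t,\qquad P_{\pm1}(u)=(u\mp1)^3-\delta^2(u\mp1).\tag{2.1}$$

**Lemma 2.2** (i) *Let $t\in\mathbb R$ be within $\delta^3/20$ of $1$ or $-1$, and let $f$ be a real polynomial with $|f-P_t|\le\delta^3/20$ on $[-2,2]$. Then $f$ has three zeros in $[-2,2]$ with mutual distances at least $\delta/4$.*

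(ii) *Let $f$ be an admissible polynomial of any degree, and put*

$$D:=|\lambda(f)|+|\lambda(uf)|+\sum_{k\ge4}9^k|f_k|.$$

*Then there is a number $t\in\mathbb C$ within $120\,\delta^2$ of $1$ or $-1$ such that $\|f-f_3P_t\|\le500\,D$.*

*Proof.* 1) By symmetry, let $t$ be close to $1$. Consider $u=1+\vartheta\delta$ with $\vartheta\in\{\pm\frac12,\pm\frac34,\pm2\}$. There $P_1(u)=\delta^3(\vartheta^3-\vartheta)$ has modulus at least $\frac{21}{64}\delta^3$, whereas $|f(u)-P_1(u)|\le\frac6{20}\delta^3$. Thus $f$ changes its sign in each of the $\vartheta$-intervals $(-2,-\frac34)$, $(-\frac12,\frac12)$, and $(\frac34,2)$. This proves (i).

2) Define $A,A'$ by $A+A'=f_3$ and $3(A'-A)=f_2$. The difference $f-AP_1-A'P_{-1}$ has the constant term $(\lambda(f)-\beta\gamma f_4)/3$, the linear coefficient $-\lambda(uf)/\gamma$, and no terms of degree $2$ or $3$. Hence both its norm and its modulus on $|u|\le9$ are at most $10D$.

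Suppose that $|A'|\le|A|$, the other case being symmetric. By Lemma 2.1 and (2.1),

$$|A'|\le30D+30\,\delta^2(|A|+|A'|)\le30D+30\,\delta^2(|f_3|+2|A'|).$$

So we can write $A'=A_1+A_2$ with $|A_1|\le60\,\delta^2|f_3|$ and $|A_2|\le60D$. Put $t:=1-2A_1/f_3$, or $t:=1$ if $f_3=0$. Then

$$AP_1+A'P_{-1}=f_3P_t+2A_2\,(3u^2+\gamma),$$

and (ii) follows. ■

## 3 A moment problem on the real line

An instance of the *partition problem* consists of positive integers $b_1,\ldots,b_p$ with $p\ge2$. It is *solvable* if $\sum_\nu\tau_\nu b_\nu=0$ for some signs $\tau_\nu=\pm1$. Deciding solvability is NP-complete [15].

Let such an instance and an integer $r\ge0$ be given. The number $r$ will count the additional nodes which an approximation may use. We put

$$S:=\sum_{\nu=1}^pb_\nu,\qquad K:=2r+1,\qquad m:=Kp,\qquad M:=3m,\qquad n:=5m+K,\tag{3.1}$$

as well as $\delta:=1/(22S)$ and $B:=120\,KS\,\delta^{-3}$. Note that $M+r<n<2M$. We place $K$ copies of the instance on different scales by means of the points and weights

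$$x_{\mu,\nu}:=B^{2\mu}(1+\nu B^{-2}),\qquad w_{\mu,\nu}:=b_\nu\,B^{-\mu^2}\qquad(\mu=0,\ldots,K-1;\ \nu=1,\ldots,p).$$

The points are distinct and larger than $1$. We also number them by a single index $j=1,\ldots,m$. For $\boldsymbol t\in\mathbb C^m$ let

$$s_k(\boldsymbol t):=\sum_{j=1}^mw_j\,t_j\,x_j^k\quad(k=0,\ldots,K-1).$$

**Lemma 3.1** (i) *If the instance is solvable, then there is $\boldsymbol t\in\mathbb R^m$ with $s_0(\boldsymbol t)=\ldots=s_{K-1}(\boldsymbol t)=0$ such that each $t_j$ is within $\delta^3/20$ of $1$ or $-1$.*

(ii) *If the instance is not solvable and each $t_j\in\mathbb C$ is within $120\,\delta^2$ of $1$ or $-1$, then the Hankel matrix $(s_{k+l}(\boldsymbol t))_{k,l=0}^r$ has an inverse with maximum row sum norm at most $4$.*

*Proof.* We have

$$w_{\mu,\nu}\,x_{\mu,\nu}^k=b_\nu\,B^{k^2-(k-\mu)^2}(1+\nu B^{-2})^k,$$

and the last factor lies between $1$ and $1+\frac1{2B}$. Therefore

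$$B^{-k^2}s_k(\boldsymbol t)=\sum_{\nu=1}^pb_\nu\,t_{k,\nu}+\epsilon_k(\boldsymbol t),\qquad|\epsilon_k(\boldsymbol t)|\le\frac{3S}B\max_j|t_j|,\tag{3.2}$$

with real linear forms $\epsilon_k$.

1) Let $\boldsymbol t^0$ be given by $t^0_{\mu,\nu}:=\tau_\nu$ for a solution of the instance. We add a real vector $\boldsymbol y$ supported on the indices $(\mu,1)$. The required equations read

$$b_1y_{k,1}+\epsilon_k(\boldsymbol y)=-\epsilon_k(\boldsymbol t^0)\quad(k=0,\ldots,K-1).$$

Since $b_1\ge1$ and $3S/B\le\frac12$, a Neumann series gives a solution with $\max|y_j|\le6S/B\le\delta^3/20$.

2) If the instance is not solvable, then every signed sum of the $b_\nu$ has modulus at least $1$. From $120\,\delta^2\le\frac1{4S}$ and (3.2) we get

$$\tfrac12\le B^{-k^2}|s_k(\boldsymbol t)|\le2S.$$

Multiply the $k$th row of the Hankel matrix by $B^{-2k^2}$ and the $l$th column by $B^{-2l^2}$. Then the diagonal entries have modulus at least $\frac12$, and the entry $(k,l)$ has modulus at most $2SB^{-(k-l)^2}$. The off-diagonal row sums are at most $4S/(B-1)\le\frac14$. So the scaled matrix has an inverse of norm at most $4$. The same holds for the original matrix, because the scaling factors are at most $1$. ■

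Now we attach a cluster of width $\eta\in(0,1]$ to each point. Let

$$\omega(x):=\prod_{j=1}^m(x-x_j),\qquad\omega_j(x):=\frac{\omega(x)}{x-x_j},\qquad d_j:=\omega'(x_j).$$

On polynomials $f(x)$ we define the real linear functional

$$\Lambda(f):=\eta^{-5}\sum_{j=1}^mw_j\,d_j^{-5}\,\lambda\big(f(x_j+\eta u)\big),\tag{3.3}$$

where $\lambda$ acts on the variable $u$.

The size of the construction is measured by $L:=m+\lceil\log_2S\rceil$. We write $\mathcal O^*(X)$ for a number, vector, or polynomial of norm at most $2^{L^c}X$, where $c$ is an absolute constant. In particular, the bound $2^{L^c}$ does not depend on $\eta$.

The numbers $\delta$, $x_j$, $w_j$, $d_j$ are nonzero rationals of bit length polynomial in $L$. Thus they and their reciprocals are $\mathcal O^*(1)$. By Cramer's rule, the inverses of the ordinary and confluent Vandermonde matrices used below are $\mathcal O^*(1)$ too. We take $\eta:=2^{-L^{c_0}}$, where the absolute integer $c_0$ is so large that the finitely many smallness requirements in the next three proofs are met.

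For a polynomial $q$ of degree at most $M+r$ we introduce the *local polynomials*

$$q_j(u):=\eta^{-3}d_j^{-3}\,q(x_j+\eta u)\quad(j=1,\ldots,m)$$

and put $\langle q\rangle:=\max_j\|q_j\|$.

**Lemma 3.2** *For $j=1,\ldots,m$, $\mu=0,1$, and $k=0,\ldots,K-1$,*

$$\eta^{2-\mu}w_j^{-1}\,\Lambda\big(q\,(x-x_j)^\mu\,\omega_j^2\big)=\lambda(u^\mu q_j)+\mathcal O^*(\eta\langle q\rangle),\tag{3.4}$$

$$\Lambda\big(q\,x^k\,\omega^2\big)=\sum_{j=1}^mw_j\,x_j^k\,\lambda(u^2q_j)+\mathcal O^*(\eta\langle q\rangle).\tag{3.5}$$

*The $2m+K$ polynomials $(x-x_j)^\mu\omega_j^2$ and $x^k\omega^2$ form a basis of the polynomials of degree less than $n-M$.*

*Proof.* By (3.3),

$$\Lambda(qf)=\eta^{-2}\sum_{l=1}^mw_l\,d_l^{-2}\,\lambda\big(q_l(u)\,f(x_l+\eta u)\big).$$

For $f=(x-x_j)^\mu\omega_j^2$ we have $f(x_j+\eta u)=\eta^\mu\big(d_j^2u^\mu+\mathcal O^*(\eta)\big)$, and $f(x_l+\eta u)=\mathcal O^*(\eta^2)$ for $l\ne j$. This gives (3.4). For $f=x^k\omega^2$ we have $f(x_l+\eta u)=\eta^2\big(d_l^2x_l^ku^2+\mathcal O^*(\eta)\big)$, which gives (3.5). The last assertion is the partial fraction decomposition of $f/\omega^2$. ■

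**Lemma 3.3** *Let $q$ be admissible with $\deg q\le M+r$, and assume that*

$$|\Lambda(q\,x^k)|\le\eta\,\|q\|\quad(0\le k<n-M-r).\tag{3.6}$$

*Then $\deg q\ge M$, and the partition instance is solvable.*

*Proof.* Let $\|q\|=1$. Since $n-M-r=2m+r+1$, the left-hand sides of (3.4), and those of (3.5) with $k\le r$, are $\mathcal O^*(\eta)$.

1) The coefficient of $u^k$ in $q_j$ is

$$\eta^{k-3}\,d_j^{-3}\,\frac{q^{(k)}(x_j)}{k!}.\tag{3.7}$$

Hence the coefficient $\pi_j$ of $u^3$ is $\mathcal O^*(1)$, and all higher coefficients are $\mathcal O^*(\eta)$. Each $q_j$ is admissible. By (3.4) and Lemma 2.2 (ii), there are numbers $t_j$ within $120\,\delta^2$ of $1$ or $-1$ such that

$$q_j=\pi_jP_{t_j}+\mathcal O^*\big(\eta\,(1+\langle q\rangle)\big).$$

Taking the maximum of the norms over $j$, we get $\langle q\rangle\le\mathcal O^*(1)+\mathcal O^*(\eta)\langle q\rangle$. As $\eta$ is small, $\langle q\rangle=\mathcal O^*(1)$. Consequently

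$$q_j=\pi_jP_{t_j}+\mathcal O^*(\eta).\tag{3.8}$$

2) By (3.7) and $\langle q\rangle=\mathcal O^*(1)$, the values $q(x_j)$, $q'(x_j)$, $q''(x_j)$ are $\mathcal O^*(\eta)$. The remainder of $q$ on division by $\omega^3$ is the Hermite interpolant of these values. Therefore

$$q=\omega^3Q+\mathcal O^*(\eta),\qquad\deg Q\le r,$$

where $Q$ is the quotient. From $\|q\|=1$ it follows that $Q\ne0$ and $1/\|Q\|=\mathcal O^*(1)$. In particular, $\deg q\ge M$. By (3.7) with $k=3$, we also have $\pi_j=Q(x_j)+\mathcal O^*(\eta)$.

3) Insert (3.8) into (3.5) and use (2.1). With $Q=\sum_lQ_lx^l$ this gives

$$\sum_{l=0}^rs_{k+l}(\boldsymbol t)\,Q_l=\sum_{j=1}^mw_j\,t_j\,x_j^k\,Q(x_j)=\mathcal O^*(\eta)\quad(k=0,\ldots,r).$$

If the instance were not solvable, then Lemma 3.1 (ii) would yield $\|Q\|=\mathcal O^*(\eta)$. For small $\eta$ this contradicts step 2. ■

**Lemma 3.4** *If the partition instance is solvable, then there is a real monic polynomial $q$ of degree $M$ with $\Lambda(q\,x^k)=0$ for $0\le k<n-M$. It has three zeros in each interval $[x_j-2\eta,x_j+2\eta]$, and all its zeros have mutual distances at least $\eta\delta/4$.*

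*Proof.* For a tuple $\boldsymbol T=(T_j)_{j=1}^m$ of real polynomials of degree at most $2$, we put

$$q(x):=\omega(x)^3+\eta^3\sum_{j=1}^m\omega_j(x)^3\;T_j\Big(\frac{x-x_j}\eta\Big).$$

This polynomial is monic of degree $M$. Its local polynomials are

$$q_j(u)=u^3+T_j(u)+\mathcal O^*\big(\eta\,(1+\|\boldsymbol T\|)\big),\qquad\|\boldsymbol T\|:=\max_j\|T_j\|.\tag{3.9}$$

Indeed, a summand with index $l\neq j$ contributes $\mathcal O^*(\eta^3)\cdot\mathcal O^*(\eta^{-2}\|T_l\|)$ to $q_j$.

Let $F(\boldsymbol T)\in\mathbb R^{2m+K}$ be the vector of the left-hand sides of (3.4) and (3.5). By Lemma 3.2, we have to solve $F(\boldsymbol T)=\boldsymbol 0$. We can write $F=F_0+F_1$ with real affine maps, where $F_1(\boldsymbol T)=\mathcal O^*(\eta(1+\|\boldsymbol T\|))$ and $F_0$ has the components

$$\lambda\big(u^\mu(u^3+T_j)\big),\qquad\sum_{j=1}^mw_j\,x_j^k\,\lambda\big(u^2(u^3+T_j)\big).$$

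The matrix $(\lambda(u^{k+l}))_{k,l=0}^2$ has determinant $-\gamma\kappa$, and the $K\times m$ matrix $(w_jx_j^k)$ has full row rank. Hence the linear part of $F_0$ has a real right inverse $G=\mathcal O^*(1)$.

Take $\boldsymbol t$ from Lemma 3.1 (i) and define $\boldsymbol T^0$ by $u^3+T^0_j=P_{t_j}$. By (2.1), $F_0(\boldsymbol T^0)=\boldsymbol 0$. Thus

$$F(\boldsymbol T^0+G\boldsymbol v)=\boldsymbol v+F_1(\boldsymbol T^0+G\boldsymbol v).$$

The linear part of $F_1$ is $\mathcal O^*(\eta)$, so this expression vanishes for some real $\boldsymbol v=\mathcal O^*(\eta)$. For the resulting $q$, formula (3.9) gives $q_j=P_{t_j}+\mathcal O^*(\eta)$. The assertions on the zeros now follow from Lemma 2.2 (i), since $\eta$ is small compared with $\delta^3$ and with the distances between the $x_j$. ■

**Theorem 3.5** *In time polynomial in $L$ one can compute the rational moments $\Lambda(x^k)$ $(k=0,\ldots,n-1)$ and an integer $R\geq2$ with the following properties.*

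(Y) *If the partition instance is solvable, then there are distinct $\xi_1,\ldots,\xi_M\in[\frac12,R]$ and real $\alpha_1,\ldots,\alpha_M$ with $1/R\le|\alpha_\nu|\le R$ such that*

$$\Lambda(f)=\sum_{\nu=1}^M\alpha_\nu\,f(\xi_\nu)\quad(\deg f<n).\tag{3.10}$$

(N) *If it is not solvable, then every admissible $q$ with $\deg q\le M+r$ satisfies*

$$\max_{0\le k<n-M-r}|\Lambda(q\,x^k)|>\|q\|/R.$$

*Proof.* The moments are given by (3.3). For $R\ge1/\eta$, property (N) follows from Lemma 3.3.

In the solvable case, let $\xi_\nu$ be the zeros of the polynomial $q$ from Lemma 3.4. Let $\alpha_\nu$ be the values of $\Lambda$ on the associated Lagrange polynomials. Division by $q$ proves (3.10). By the separation of the zeros, $\log|\alpha_\nu|$ is bounded above by a polynomial in $L$.

For the lower bound, note that $\hat q:=q/(x-\xi_\nu)$ is admissible of degree $M-1$. By Lemma 3.3 it violates (3.6). For some $k<n-M-r$ we therefore have

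$$\eta\,\|\hat q\|<|\Lambda(\hat q\,x^k)|=|\alpha_\nu\,\hat q(\xi_\nu)\,\xi_\nu^k|\le|\alpha_\nu|\,\|\hat q\|\,\max\{1,\xi_\nu\}^n.$$

So we can take $R:=2^{L^{c_1}}$ with a sufficiently large absolute integer $c_1$. ■

## 4 Noisy sampled data

We map the real line to the unit circle by a Cayley transform with a rational scaling parameter $0<\varrho\le1$. For $N\ge n$, the polynomials

$$E_k(x):=(1+\mathrm i\varrho x)^k\,(1-\mathrm i\varrho x)^{N-1-k}\quad(k=0,\ldots,N-1)$$

form a basis of the polynomials of degree less than $N$. Let $[f]_n$ denote $f$ without its terms of degree at least $n$. We define the data

$$\tilde h_k:=\Lambda\big([E_k]_n\big)\quad(k=0,\ldots,N-1).\tag{4.1}$$

**Lemma 4.1** (i) *In case* (Y), *there is an exponential sum $h$ of order $M$ with nodes on the unit circle and $|c_\nu|\ge1/R$ which has the following properties. If $N=n$, then $h(k)=\tilde h_k$ for $k=0,\ldots,N-1$. If $N\varrho R\le1$, then $|c_\nu|\le3R$ and*

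$$\|\tilde h-h\|_\infty\le MR\,(N\varrho R)^n.$$

(ii) *In case* (N), *every exponential sum $g$ of order at most $M+r$ with nodes in the closed unit disk satisfies*

$$\|\tilde h-g\|_\infty>\varrho^{n-1}/R.$$

*Proof.* 1) Put $h(k):=\sum_\nu c_\nu z_\nu^k$ with

$$z_\nu:=\frac{1+\mathrm i\varrho\xi_\nu}{1-\mathrm i\varrho\xi_\nu},\qquad c_\nu:=\alpha_\nu\,(1-\mathrm i\varrho\xi_\nu)^{N-1}.$$

The bounds for $|c_\nu|$ are immediate. For $k<N$ we have $h(k)=\sum_\nu\alpha_\nu E_k(\xi_\nu)$, so that by (3.10)

$$h(k)-\tilde h_k=\sum_{\nu=1}^M\alpha_\nu\,\big(E_k-[E_k]_n\big)(\xi_\nu).$$

This vanishes for $N=n$. In general, the coefficient of $x^l$ in $E_k$ has modulus at most $(N\varrho)^l/l!$. Summation over $l\ge n$ proves (i).

2) Let $\zeta_j$ be the nodes of $g$, and put

$$q(x):=\prod_j\big((1-\zeta_j)+\mathrm i\varrho\,(1+\zeta_j)\,x\big).\tag{4.2}$$

A factor with $\zeta_j=-1$ is a nonzero constant. Each other factor vanishes at the point

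$$y_j=\frac{\mathrm i\,(1-\zeta_j)}{\varrho\,(1+\zeta_j)},$$

and $\operatorname{Im}y_j\ge0$ since $|\zeta_j|\le1$. So $q$ is admissible, and $\deg q\le M+r$.

Define a linear functional $\Phi$ on the polynomials of degree less than $N$ by $\Phi(E_k):=g(k)$. For $\zeta_j\ne-1$, the value $E_k(y_j)$ equals $\zeta_j^k$ times a nonzero factor independent of $k$. The coefficient of $x^{N-1}$ in $E_k$ equals $(-1)^k$ times such a factor. Thus $\Phi$ is a linear combination of the evaluations at the $y_j$ and, if $-1$ is a node, of the coefficient of $x^{N-1}$. In the latter case $\deg q<M+r$. In both cases

$$\Phi(q\,x^k)=0\quad(0\le k<n-M-r).\tag{4.3}$$

3) With $U:=1+\mathrm i\varrho x$ and $V:=1-\mathrm i\varrho x$ we have

$$(\mathrm i\varrho x)^l=\Big(\frac{U-V}2\Big)^l\Big(\frac{U+V}2\Big)^{N-1-l}.$$

Hence $(\mathrm i\varrho x)^l$ is a linear combination of the $E_k$ whose coefficients have absolute sum at most $1$. By (4.1) it follows that

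$$|\Lambda(x^l)-\Phi(x^l)|\le\varrho^{-l}\,\|\tilde h-g\|_\infty\quad(0\le l<n).$$

Together with (4.3), this yields

$$|\Lambda(q\,x^k)|\le\varrho^{1-n}\,\|q\|\,\|\tilde h-g\|_\infty\quad(0\le k<n-M-r).$$

Now (ii) follows from (N). ■

The error in (i) is of order $\varrho^n$, whereas the lower bound in (ii) is of order $\varrho^{n-1}$. This gives the main result.

**Theorem 4.2** *Let $a\in\mathbb N$ be fixed. From an instance of the partition problem one can compute in polynomial time integers $M$ and $N\ge M^a$, data $\tilde h_0,\ldots,\tilde h_{N-1}\in\mathbb Q+\mathrm i\,\mathbb Q$, and a rational number $0<\varepsilon_1\le2^{-N^a}$ with the following properties.*

(i) *If the instance is solvable, then $\|\tilde h-h\|_\infty\le\varepsilon_1$ for an exponential sum $h$ of order $M$ with nodes on the unit circle and coefficients $|c_j|\ge1$.*

(ii) *If it is not solvable, then $\|\tilde h-g\|_\infty>2^{N^a}\varepsilon_1$ for every exponential sum $g$ of order at most $M+M^{1-1/a}$ with nodes in the closed unit disk.*

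*The theorem remains true if the data, the sum $h$ in* (i), *and the sums $g$ in* (ii) *are required to be real.*

*Proof.* 1) Choose $r:=(9p)^a$ in (3.1). Then $M\le9pr=r^{1+1/a}$, and hence $M^{1-1/a}\le r$. Put $N:=n^a$, $\Gamma:=2^{N^a}$, and

$$\varrho:=\frac1{\Gamma\,MR^2\,(NR)^n},\qquad\varepsilon_1:=\frac{\varrho^{n-1}}\Gamma=MR^2\,(N\varrho R)^n.\tag{4.4}$$

We multiply the data (4.1) by $R$. They can be computed in time polynomial in $L$, $N$, and $\log\Gamma$. Lemma 4.1 gives (i) and (ii).

2) For the real case, write $f(x)=f_{\mathrm{ev}}(x^2)+x\,f_{\mathrm{od}}(x^2)$. We replace $(\Lambda,n,M,r,R)$ by $(\Lambda',2n,2M,2r,2R^2)$, where

$$\Lambda'(f):=-\mathrm i\,\Lambda(f_{\mathrm{od}}).$$

The odd coefficients of $E_k$ are purely imaginary, so the new data (4.1) are real.

In case (Y), the functional $\Lambda'$ has a representation (3.10) for $\deg f<2n$ with the real points $\pm\sqrt{\xi_\nu}$ and the weights $\mp\mathrm i\,\alpha_\nu/(2\sqrt{\xi_\nu})$. Step 1 of the proof of Lemma 4.1 needs only that the points are real and that the points and weights obey the bounds in modulus. Here it produces conjugate pairs of nodes and coefficients. Thus $h$ is real.

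3) In case (N), let $g$ be real. Then the admissible polynomial (4.2) satisfies $q(-x)=\overline{q(\bar x)}$. We use the Hermite–Biehler argument. If $q$ has a nonreal zero, then

$$|q(x)|<|q(\bar x)|=|q(-x)|\quad(\operatorname{Im}x>0),$$

so that $q(x)\pm q(-x)$ have only real zeros. If all zeros of $q$ are real, then $q$ is even or odd. In both cases, each of $q_{\mathrm{ev}}$ and $q_{\mathrm{od}}$ vanishes identically or has only real zeros.

Both parts have degree at most $M+r$, and one of them has norm at least $\|q\|/2$. Moreover

$$\Lambda'(q\,x^{2k})=-\mathrm i\,\Lambda(q_{\mathrm{od}}\,x^k),\qquad\Lambda'(q\,x^{2k+1})=-\mathrm i\,\Lambda(q_{\mathrm{ev}}\,x^k).$$

Hence (N) for $\Lambda$ implies the inequality in (N) for $\Lambda'$ and this $q$. So Lemma 4.1 holds for real sums with the new parameters, and step 1 applies again. ■

**Corollary 4.3** *Let $\varphi\in[0,\infty]$ and $a\in\mathbb N$ be fixed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm solves* (1.3) *with $M'=M+M^{1-1/a}$ and $\Gamma=2^{N^a}$ for all data* (1.2) *with $N\ge M^a$, true nodes on the unit circle, and $|c_j|\ge1$.*

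*Moreover, it is NP-hard to approximate within the factor $2^{N^a}$ the infimum of $\|\tilde h-g\|_2$ over all sums $g$ of order at most $M$ with nodes in $\mathbb D$.*

*Proof.* Run the algorithm on the data of Theorem 4.2 for its polynomial time bound. Then check by exact arithmetic the order of the output, the inequalities $|\zeta_j|\le1$ for its nodes, and its residuals. The check succeeds if and only if the partition instance is solvable. For the second assertion, apply Theorem 4.2 with $a+2$ in place of $a$ and use $\|\cdot\|_\infty\le\|\cdot\|_2\le\sqrt N\,\|\cdot\|_\infty$. ■

**Remark 4.4** Once the nodes are known, the best coefficients solve a linear least squares problem. So the difficulty lies in finding nodes in $\mathbb D$. In particular, Corollary 4.3 covers ESPRIT followed by any polynomial-time procedure which moves the computed nodes into $\mathbb D$. There is no conflict with the estimates in [21], because we assume no relation between the noise and the singular values of the Hankel matrix. □

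## 5 Exactly sampled data

If $N\ge2M$, then exact samples determine a sum of order $M$ uniquely, and the Prony method finds it. Our construction works just below this threshold.

**Theorem 5.1** *Let $a\in\mathbb N$ be fixed. For each of the following quantities it is NP-hard to decide whether it is at most a given number $M$, even if it is known to be either at most $M$ or larger than $M+M^{1-1/a}$:*

(i) *the least order of an exponential sum with nodes in $\mathbb D$ which interpolates given data $\tilde h_0,\ldots,\tilde h_{N-1}\in\mathbb Q+\mathrm i\,\mathbb Q$;*

(ii) *the degree of a minimal stable partial realization of given $y_0,\ldots,y_{N-1}\in\mathbb Q$, that is, the least degree $d$ of a real monic polynomial $\sum_l\chi_lz^l$ with all zeros in the open unit disk and*

$$\sum_{l=0}^d\chi_l\,y_{k+l}=0\quad(0\le k<N-d);$$

(iii) *the real Waring rank of a binary form given by the list of all its rational coefficients, that is, the least number of powers of real linear forms of which it is a real linear combination.*

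*Proof.* We choose $r$ as in the proof of Theorem 4.2.

1) Assertion (i) is Lemma 4.1 with $N=n$ and $\varrho=1$.

2) Take the real data $\tilde h$ from the proof of Theorem 4.2 with $N=2n$ and $\varrho=1$, without the final scaling. Put $y_k:=\theta^k\tilde h_k$, where the rational number $0<\theta<1$ is so close to $1$ that $\|y-\tilde h\|_\infty<1/(2R^2)$. Such a number of polynomial bit length is easily found.

In the solvable case, $y$ is a real exponential sum of order $2M$ with nodes of modulus $\theta$. Conversely, let $y$ satisfy a recurrence as in (ii) with $d\le2M+2r$. Perturb the real polynomial so that its zeros become simple, and keep the initial values. This shows that $y$ is a limit of real exponential sums of order at most $d$ with nodes in the unit disk. By the real version of Lemma 4.1 (ii), the instance is solvable.

3) Consider the form

$$\sum_{k=0}^{n-1}\binom{n-1}k\Lambda(x^k)\,X^{n-1-k}\,Y^k.$$

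In case (Y) it equals $\sum_\nu\alpha_\nu(X+\xi_\nu Y)^{n-1}$. Conversely, let it be a linear combination of at most $M+r$ powers $(\sigma_jX+\tau_jY)^{n-1}$ of nonzero real linear forms. Then $q(x):=\prod_j(\sigma_jx-\tau_j)$ is admissible. As in (4.3), $\Lambda(q\,x^k)=0$ for $0\le k<n-M-r$. This excludes case (N). ■

**Remark 5.2** The restriction of the nodes is essential here. The instances in (i) have $N<2M$, so their data satisfy a nontrivial linear recurrence with $M+1$ coefficients. Perturbing its coefficients shows that the data are a limit of exponential sums of order at most $M$ with unrestricted complex nodes. Without the restriction, the infimum of the error is therefore zero, whether or not the partition instance is solvable. □

## 6 Exponential sums with bounded coefficients

We now show that a moderate signal-to-noise ratio excludes this kind of hardness. The algorithm adds the nodes in the order of their arguments and discards partial sums which are almost equivalent. Dynamic programs of this type are known for subset selection with banded matrices [3, 9]. Here a dyadic expansion, as in the fast multipole method [11], takes the place of the band structure. The algorithm is of theoretical interest only.

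Arguments are taken in $[0,2\pi)$, with $\arg0:=0$. For a sequence $u$ we put

$$\psi_u(z):=\sum_{k=0}^{N-1}\overline{u(k)}\,z^k.$$

**Algorithm 6.1**

*Input:* integers $1\le M\le N$ with $N\ge2$, data $\tilde h_0,\ldots,\tilde h_{N-1}$, and rational numbers $\mathrm e^{-\varphi}\in[0,1]$ and $0<\varepsilon\le1\le C$.

1. Put $\theta:=\varepsilon/(2CN^3)$ and $\theta':=\varepsilon^2/(8CN^2)$. Choose $\theta$-nets $\mathcal Z\subset\mathbb D$ and $\mathcal C\subset\{|c|\le C\}$ which consist of $\mathcal O(C^2\theta^{-2})$ points of $\mathbb Q+\mathrm i\,\mathbb Q$ of polynomial bit length, with $0\in\mathcal C$.

2. For $\mu=1,\ldots,M$ and $\zeta\in\mathcal Z$, build a list $\mathcal L_\mu(\zeta)$ as follows. The candidates are the sequences $u(k)=u'(k)+c\,\zeta^k$, where $c\in\mathcal C$ and $u'\in\mathcal L_{\mu-1}(\zeta')$ with $\arg\zeta'\le\arg\zeta$. For $\mu=1$ take $u'=0$. Inspect the candidates in the order of increasing $\|\tilde h-u\|_2$. Add $u$ to the list unless the list already contains some $u''$ with
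$$|\psi_u(z)-\psi_{u''}(z)|\le\theta'\quad\text{for all }z\in\mathcal Z\text{ with }\arg z\ge\arg\zeta.$$

*Output:* a member $g$ of the lists $\mathcal L_M(\zeta)$ which minimizes $\|\tilde h-g\|_2$.

**Theorem 6.2** *Algorithm 6.1 returns an exponential sum $g$ of order at most $M$ with nodes in $\mathbb D$ such that*

$$\|\tilde h-g\|_2\le\|\tilde h-h\|_2+\varepsilon$$

*for every exponential sum $h$ of order at most $M$ with nodes in $\mathbb D$ and coefficients $|c_j|\le C$. Its running time is $\exp\big(\mathcal O(\log N\,\log^2(NC/\varepsilon))\big)$ times a polynomial in the input length.*

*Proof.* 1) Round the nodes and coefficients of $h$ to the nets, and add zero terms if necessary. This gives $h'(k)=\sum_{j=1}^Mc'_j\zeta_j^k$ with nondecreasing $\arg\zeta_j$ and

$$\|h-h'\|_2\le\sqrt N\,M\,CN\theta\le\varepsilon/2.$$

Let $v_\mu$ be the sum of the terms of $h'$ with $j>\mu$. For every sequence $u$,

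$$\|\tilde h-u-v_\mu\|_2^2=\|\tilde h-u\|_2^2+2\operatorname{Re}\sum_{j>\mu}c'_j\,\psi_u(\zeta_j)+\text{terms independent of }u.$$

So the replacement of a discarded candidate $u$ for $\mathcal L_\mu(\zeta_\mu)$ by the corresponding $u''$ increases this expression by at most $2MC\theta'$. By induction, $\mathcal L_\mu(\zeta_\mu)$ contains a sequence $u$ with

$$\|\tilde h-u-v_\mu\|_2^2\le\|\tilde h-h'\|_2^2+2\mu MC\theta'.$$

For $\mu=M$ the last term is at most $\varepsilon^2/4$. This proves the error estimate.

2) It remains to bound the length of a list $\mathcal L_\mu(\zeta)$. Put $\alpha:=\arg\zeta$ and

$$\Sigma:=\{z:\ |z|\le1,\ \arg z\ge\alpha\},\qquad\rho(z):=\min\{|z-1|,\,|z-\mathrm e^{\mathrm i\alpha}|\}.$$

A candidate $u(k)=\sum_jc_jz_j^k$ has $\arg z_j\le\alpha$. We can write $\psi_u=\psi^{(1)}-z^N\psi^{(2)}$ with

$$\psi^{(1)}(z):=\sum_j\frac{\bar c_j}{1-\bar z_jz},\qquad\psi^{(2)}(z):=\sum_j\frac{\bar c_j\,\bar z_j^N}{1-\bar z_jz}.$$

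The poles $1/\bar z_j$ have modulus at least $1$ and argument in $[0,\alpha]$. Hence their distance from $z_0\in\Sigma$ is at least $\rho(z_0)$. Treating $|z_j|\ge\frac14$ and $|z_j|<\frac14$ separately, we obtain

$$|1-\bar z_jz|\ge\rho(z_0)/8\quad\text{for }|z-z_0|\le\rho(z_0)/2.$$

If $\rho(z_0)\ge1/N$, then $\psi^{(1)}$ and $\psi^{(2)}$ are thus bounded by $H:=8CN^2$ on this disk. The polynomial $\psi_u$ itself is bounded by $H$ on the disks of radius $2/N$ around $1$ and $\mathrm e^{\mathrm i\alpha}$.

3) The points of $\Sigma$ for which $\rho$ lies in a given dyadic interval are covered by $\mathcal O(1)$ disks $|z-z_0|\le\rho(z_0)/4$ centered at such points. So $\Sigma$ is covered by the concentric disks of half the radius of $\mathcal O(\log N)$ disks from step 2.

Let a function be holomorphic and bounded by $H$ on a disk. On the disk of half the radius, it is determined up to $\theta'/4$ by $\mathcal O(\log(H/\theta'))$ scaled Taylor coefficients, each rounded to one of $\mathcal O((H/\theta')^2)$ values. Since $|z^N|\le1$ on $\Sigma$, the candidates fall into

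$$\exp\big(\mathcal O(\log N\,\log^2(H/\theta'))\big)$$

classes, within which the functions $\psi_u$ differ by at most $\theta'$ on $\Sigma$. A list contains at most one member of each class. All numbers which occur have polynomial bit length, and the time bound follows. ■

**Corollary 6.3** *Consider* (1.3) *with $M'=M\le N$ and rational $\mathrm e^{-\varphi}$, where a bound $C\ge\varepsilon_1$ for the moduli of the true coefficients is part of the input.*

(i) *If $\log(C/\varepsilon_1)\le(\log N)^c$ with fixed $c$, then the problem can be solved with $\Gamma=\sqrt N+1$ in quasi-polynomial time.*

(ii) *Assume the exponential time hypothesis* [13], *by which 3-SAT with $v$ variables cannot be decided in time $2^{o(v)}$. Then there is a constant $c$ such that, for every fixed $a$, no polynomial-time algorithm solves the problem with $\Gamma=N^a$ for all inputs with $\log(C/\varepsilon_1)\le(\log N)^c$.*

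*Proof.* 1) Scale the data so that $C=1$, and apply Theorem 6.2 with $\varepsilon=\varepsilon_1$.

2) Let $r=0$ in (3.1). Since 3-SAT reduces to the partition problem in polynomial time, there is a rational $\vartheta>0$ such that the latter cannot be decided in time $2^{\mathcal O(L^\vartheta)}$. For large $L$, use (4.4) with $N:=2^{\lceil L^\vartheta\rceil}$ and $\Gamma:=N^a$, and put $C:=3R^2$. Then

$$\log(C/\varepsilon_1)\le L^{\mathcal O(1)}\log(N\Gamma)\le(\log N)^c$$

for large $L$, with $c$ independent of $a$. As in Corollary 4.3, a polynomial-time algorithm would decide the instance in time $N^{\mathcal O(1)}=2^{\mathcal O(L^\vartheta)}$, which is a contradiction. ■

**Remark 6.4** Theorem 4.2 does not cover a constant-factor increase of the order, such as $M'=2M$. Nor does it cover true nodes whose mutual distances are at least a fixed negative power of $N$. We leave both cases open. □

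## References

[1] C. Aubel and H. Bölcskei. Deterministic performance analysis of subspace methods for cisoid parameter estimation. arXiv:1604.07196, 2016.

[2] D. Batenkov, G. Goldman, and Y. Yomdin. Super-resolution of near-colliding point sources. *Inf. Inference*, 10:515–572, 2021.

[3] D. Bienstock and T. Chen. Solving convex QPs with structured sparsity under indicator conditions. arXiv:2411.11722, 2024.

[4] G. Blekherman. Typical real ranks of binary forms. *Found. Comput. Math.*, 15:793–798, 2015.

[5] V.D. Blondel and J.N. Tsitsiklis. NP-hardness of some linear control design problems. *SIAM J. Control Optim.*, 35:2118–2127, 1997.

[6] M. Boij, E. Carlini, and A.V. Geramita. Monomials as sums of powers: the real binary case. *Proc. Amer. Math. Soc.*, 139:3039–3043, 2011.

[7] C.I. Byrnes and A. Lindquist. The stability and instability of partial realizations. *Systems Control Lett.*, 2:99–105, 1982.

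[8] X. Chen, D.M. Kane, E. Price, and Z. Song. Fourier-sparse interpolation without a frequency gap. In *Proc. 57th IEEE FOCS*, 741–750, 2016.

[9] A. Das and D. Kempe. Algorithms for subset selection in linear regression. In *Proc. 40th ACM STOC*, 45–54, 2008.

[10] J. Gillard and K. Usevich. Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review. arXiv:2206.05103, 2022.

[11] L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73:325–348, 1987.

[12] W. Huang and P. Liu. Stability analysis of single- and multi-snapshot ESPRIT. arXiv:2611.13633, 2026.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.*, 62:367–375, 2001.

[14] M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

[15] R.M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103. Plenum, New York, 1972.

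[16] W. Li, W. Liao, and A. Fannjiang. Super-resolution limit of the ESPRIT algorithm. *IEEE Trans. Inform. Theory*, 66:4593–4608, 2020.

[17] A. Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th ACM STOC*, 821–830, 2015.

[18] B.K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 24:227–234, 1995.

[19] D.M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024.

[20] G. Ottaviani, P.-J. Spaenlehauer, and B. Sturmfels. Exact solutions in structured low-rank approximation. *SIAM J. Matrix Anal. Appl.*, 35:1521–1542, 2014.

[21] D. Potts and M. Tasche. Error estimates for the ESPRIT algorithm. In *Large Truncated Toeplitz Matrices, Toeplitz Operators, and Related Topics*, 621–648. Birkhäuser, Cham, 2017.

[22] R. Roy and T. Kailath. ESPRIT – estimation of signal parameters via rotational invariance techniques. *IEEE Trans. Acoust. Speech Signal Process.*, 37:984–995, 1989.

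[23] Scalar $H_\infty$ rational approximation is NP-hard. Preprint, arXiv:2612.46146.
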